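\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Blow-up and non-uniqueness for the multidimensional wave equation with a nonmonotone distributed damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the well-posedness of the wave equation $z_{tt}=\Delta z-\sigma(z_t)$ when the damping $\sigma$ dissipates energy but is not monotone. In dimension one, Marx, Chitour and Prieur proved that Lipschitz data give a unique global solution with bounded velocity, and they asked what happens in higher dimension. We show that in every dimension $N\geq2$ well-posedness fails for suitably constructed $C^\infty$ dampings. First, every smooth damping with bounded derivatives can be changed, by an arbitrarily small amount in the uniform norm, so that the velocity of some smooth solutions blows up in finite time. Their data are compactly supported, and both their Lipschitz norm and their lifespan can be arbitrarily small. Second, arbitrarily close to a smooth saturation there is a smooth damping for which one Lipschitz datum has two finite-energy solutions.
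\end{abstract}

\noindent\textbf{Keywords:} wave equation, nonmonotone damping, saturation, finite-time blow-up, non-uniqueness.

\section{Introduction}

The subject of this paper is the well-posedness of the wave equation, in dimension at least two, under a velocity feedback that is only required to dissipate energy. The typical feedback is a saturation. An actuator is never modelled exactly, and an arbitrarily small error can make a saturation nonmonotone. One would therefore like a theory that uses the sign of the damping and not its monotonicity.

In dimension one such a theory exists. Building on the $L^p$ estimates of Haraux \cite{Haraux}, Marx, Chitour and Prieur \cite{MCP} proved that, for every locally Lipschitz damping with the right sign, data in $W_0^{1,\infty}\times L^\infty$ give a unique global solution with bounded velocity. Their stability analysis, developed in \cite{CMP}, rests on this bound. They close \cite{MCP} by asking about the multidimensional case. Pierre and Vancostenoble \cite{PV} had also asked whether dissipation alone makes solutions exist for all time, and proved that it does for a string damped at the boundary.

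In higher dimension, well-posedness in the energy space is known under a condition on the slope of the damping. The monotone case goes back to Lions and Strauss \cite{LS}, and dampings with derivative bounded from below are treated in \cite{MV}. For the asymptotic behavior without monotonicity we refer to \cite{Slemrod,Feireisl,MV}. The one-dimensional bound cannot carry over literally, because rough waves can focus even for the linear equation \cite{Littman}. This leaves two real questions. Do smooth data produce solutions with bounded velocity? And do Lipschitz data still determine a unique solution in the energy space?

The known regularity results suggest that a damping should help. Joly, M\'etivier and Rauch \cite{JMR} showed that a power damping can smooth a singularity as it passes through a focus. Wakasa and Yordanov \cite{WY} proved global regularity of radial solutions in dimension three for supercritical powers. Both works use monotonicity. Blow-up in spite of a coercive energy is known for conservative equations in the energy-supercritical range \cite{Tao,CIP}. To our knowledge, no singularity formation from smooth data was known for a dissipative velocity feedback in dimension two or three.

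We answer both questions in the negative, in every dimension $N\geq2$, for $C^\infty$ dampings that are uniformly as close as we wish to a smooth saturation. As in \cite{Tao}, the nonlinearity is constructed rather than prescribed. Its derivative is not bounded from below. The blow-up concerns the supremum of the velocity, while the energy decreases. The non-uniqueness is for Lipschitz data, not for smooth data.

The mechanism of the blow-up is as follows. We give the damping a small and steep downward step, at a level just below the largest velocity of a radial solution. An incoming ray that crosses this level feels less friction and stays above it for a definite time. A neighboring ray that misses the level feels nothing. This is a grazing effect, of the kind familiar in piecewise smooth differential equations \cite{BBCK}, and it turns a smooth wave into an almost discontinuous one. The new front focuses and reaches a much larger velocity, where we place the next step. Each bounded range of velocities is modified only finitely many times, so the final damping is smooth.

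Section~\ref{sec:main} states the two theorems and Section~\ref{sec:proof} proves them. Section~\ref{sec:conclusion} lists some open problems. Appendix~\ref{sec:appendix} contains an equicontinuity result for radial solutions, which is the tool we use to detect blow-up.

\medskip
\noindent\textbf{Notation.} We write $\Box=\partial_t^2-\Delta$, and $\one_S$ for the indicator function of $S$. The letters $c$ and $C$ denote positive constants that may change from line to line. We fix a smooth nondecreasing function $\chi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\section{Main results}\label{sec:main}

Let $\Omega\subset\R^N$ be a nonempty bounded open set. We consider the system
\begin{equation}\label{eq:wave}
\left\{
\begin{aligned}
&z_{tt}=\Delta z-\sigma(z_t) &&\text{in }(0,T)\times\Omega,\\
&z=0 &&\text{on }(0,T)\times\partial\Omega,\\
&z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1 &&\text{in }\Omega.
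\end{aligned}
\right.
\end{equation}
The class of dampings is that of \cite{MCP}.

\begin{definition}[Damping functions]
A function $\sigma:\R\to\R$ is a \emph{damping function} if
\begin{enumerate}
\item it is odd and locally Lipschitz;
\item $s\sigma(s)>0$ for $s\neq0$;
\item it is differentiable at $0$, with $\sigma'(0)>0$.
\end{enumerate}
It is \emph{tame} if moreover it is $C^\infty$ and each of its derivatives of order at least one is bounded.
\end{definition}

\begin{example}
The functions $s$ and $\tanh s$ are tame. So is every smooth saturation, by which we mean a $C^\infty$ damping function, monotone or not, equal to $1$ on $[1,\infty)$.
\end{example}

We use the spaces
\[
H_p(\Omega)=W_0^{1,p}(\Omega)\times L^p(\Omega)\quad(2\leq p<\infty),\qquad
H_\infty(\Omega)=\big(W^{1,\infty}(\Omega)\cap H_0^1(\Omega)\big)\times L^\infty(\Omega),
\]
with norm $\|\nabla z_0\|_{L^p}+\|z_1\|_{L^p}$. All dampings below grow at most linearly. A \emph{finite-energy solution} on $[0,T]$ is a function $z\in C([0,T];H_0^1(\Omega))\cap C^1([0,T];L^2(\Omega))$ that satisfies \eqref{eq:wave} in the sense of distributions. Such a solution obeys the energy identity, so its energy is nonincreasing. We call it a \emph{bounded solution} if $z_t\in L^\infty((0,T)\times\Omega)$. Bounded solutions are unique, by Gronwall's lemma.

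For $N=1$, every datum in $H_\infty$ has a bounded solution on every $[0,T]$ \cite{MCP}. Our first result shows that for $N\geq2$ this can fail even for smooth data.

\begin{theorem}[Finite-time blow-up]\label{thm:blowup}
Let $\sigma_0$ be a tame damping function, $R>0$ and $\gamma\in(0,1)$. There is a $C^\infty$ damping function $\sigma$ with
\begin{equation}\label{eq:close}
\sigma=\sigma_0\text{ on }[-R,R],\qquad |\sigma-\sigma_0|\leq\gamma\min(1,|\sigma_0|),\qquad \sigma'\leq\sigma_0'+\gamma,
\end{equation}
such that the following holds for every $N\geq2$, every $\Omega$ and every $T>0$.
\begin{enumerate}
\item For every $\delta>0$ there are data $(z_0,z_1)\in C_c^\infty(\Omega)^2$ with $\|(z_0,z_1)\|_{H_\infty}<\delta$, and a time $T^*\in(0,T)$, such that \eqref{eq:wave} has a $C^\infty$ solution on $[0,T^*)\times\Omega$ and
\[
\limsup_{t\uparrow T^*}\|z_t(t,\cdot)\|_{L^\infty(\Omega)}=\infty .
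\]
\item The data in $C_c^\infty(\Omega)^2$ for which \eqref{eq:wave} has no bounded solution on $[0,T]$ are dense in $H_p(\Omega)$ for every $p\in[2,\infty)$.
\end{enumerate}
\end{theorem}

For the damping $\sigma_0$ itself, smooth solutions in the plane are global; see (F1) below. In dimension two the singularity is thus caused entirely by the small error $\sigma-\sigma_0$.

One might hope to recover well-posedness by accepting unbounded velocities and working in the energy space. Our second result rules this out.

\begin{theorem}[Non-uniqueness]\label{thm:nonunique}
Let $\sigma_0$ be a smooth saturation, $R>0$ and $\gamma\in(0,1)$, and fix $N\geq2$ and $\Omega$. There exist a $C^\infty$ damping function $\sigma$ with
\[
\sigma=\sigma_0\text{ on }[-R,R],\qquad|\sigma-\sigma_0|\leq\gamma,
\]
data $(z_0,z_1)\in H_\infty(\Omega)$, and times $0<T_0<T_1$, such that \eqref{eq:wave} has two finite-energy solutions on $[0,T_1]$. They are bounded solutions on $[0,T]$ for every $T<T_0$, they coincide on $[0,T_0]$, and they differ at every time in $(T_0,T_1]$.
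\end{theorem}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:blowup}}

We work with radial solutions in the plane, and return to $\Omega$ at the very end. Set $L=1+\sup|\sigma_0'|$. Let $\mathcal S$ be the set of tame damping functions such that $|\sigma(s)|\leq L|s|$ and $\sup\sigma'<L$. Let $\mathcal D$ be the set of smooth radial data $U=(z_0,z_1)$ on $\R^2$ that vanish for $|x|\geq2$ and satisfy $|\nabla z_0|<1$ and $|z_1|<1$.

For $\sigma\in\mathcal S$ and $U\in\mathcal D$, we denote by $z$ the solution of $\Box z+\sigma(z_t)=0$ in the plane, and put
\[
w=z_t,\qquad r=|x|,\qquad \xi=t+r,\qquad \eta=t-r,\qquad K_\tau=\{t\geq0,\ \xi\leq\tau\}\quad(0<\tau\leq1).
\]
The lines $\xi=\text{const}$ are the incoming rays, the lines $\eta=\text{const}$ are the outgoing rays, and $r=0$ is the axis. Three standard facts will be used.

\begin{itemize}
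\item[(F1)] The solution is smooth on $\R\times\R^2$. On bounded time intervals it depends on the data in a locally Lipschitz way in all high Sobolev norms. Indeed, the $H^2\times H^1$ norm grows at most exponentially because $\sigma'$ is bounded. The $H^3\times H^2$ norm is then controlled by
\[
\|\nabla^2\sigma(w)\|_{L^2}\leq C(1+\|\nabla w\|_{L^2})\|\nabla^2w\|_{L^2},
\]
which follows from Ladyzhenskaya's inequality. Hence $w$ is bounded, and Moser's estimates control all higher norms.

\item[(F2)] If $\sigma$ is changed by at most $\delta$ in the uniform norm, and $U$ by at most $\delta$ in $C^1$, then $w$ changes by $O(\delta)$ in $L^2(K_1)$. This is the energy estimate, and it uses only the Lipschitz constant of the original $\sigma$. In particular, an inequality $\max_{K_\tau}|w|>B$ survives such changes when $\delta$ is small.

\item[(F3)] Suppose that $|w|\leq a$ on a subset of $\{t\geq0\}$ that contains the backward light cone of each of its points, such as $\{t\geq0,\ \xi\leq\xi_1,\ \eta\leq\eta_1\}$. Then changing $\sigma$ within $\mathcal S$ outside $[-a,a]$ does not change $z$ on this set.
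\end{itemize}

The Riemann invariants $\alpha=\sqrt r\,(w+z_r)$ and $\beta=\sqrt r\,(w-z_r)$ satisfy, for $r>0$,
\begin{equation}\label{eq:riemann}
\partial_\eta\alpha=-\frac{\beta}{4r}-\frac{\sqrt r}{2}\sigma(w),\qquad
\partial_\xi\beta=\frac{\alpha}{4r}-\frac{\sqrt r}{2}\sigma(w),\qquad
w=\frac{\alpha+\beta}{2\sqrt r}.
\end{equation}
Theorem~\ref{thm:equi} in the appendix says the following. If a family of solutions, with dampings in $\mathcal S$ and data in $\mathcal D$, has uniformly bounded velocity in $K_\tau$, then away from the axis $\alpha$ and $\beta$ are uniformly bounded and $\alpha$ is equicontinuous in $\xi$. To produce large velocities, it is therefore enough to produce an almost discontinuous $\alpha$.

We first note that the velocity cannot stay large on the axis for long.

\begin{lemma}\label{lem:axisbound}
For every $d\in(0,1]$ there is $\Lambda(d)\geq1$ such that, for all $\sigma\in\mathcal S$ and $U\in\mathcal D$, every open interval $I\subset(0,1)$ of length $d$ contains a time $t$ with $|w(t,0)|\leq\Lambda(d)$.
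\end{lemma}

\begin{proof}
Take $\psi\in C_c^\infty(I)$ with $\psi\geq0$ and $\int\psi=1$, and set $V=\int\psi w\,dt$. Then
\[
\Delta V=\int\psi''w\,dt-\int\psi'\sigma(w)\,dt .
\]
The energy is nonincreasing and $|\sigma(w)|\leq L|w|$. So $V$ and $\Delta V$ are bounded in $L^2(\R^2)$ in terms of $d$ and $L$ only, and hence so is $|V(0)|$. Finally, $V(0)=w(t,0)$ for some $t\in I$.
\end{proof}

We say that $(\sigma,U)$ \emph{reaches $B$ in $K_T$} if
\begin{equation}\label{eq:reach}
\max_{K_\tau}|w|>\max\big(B,\Lambda(T-\tau)\big)\qquad\text{for some }\tau\in(0,T).
\end{equation}
By (F2), this property survives small changes of $(\sigma,U)$. We say that $\tilde\sigma\in\mathcal S$ is a \emph{$\delta$-modification of $\sigma$ above $B$} if
\[
\tilde\sigma=\sigma\text{ on }[-B,B],\qquad 0\leq\sigma-\tilde\sigma\leq\delta\min(1,\sigma)\text{ on }[0,\infty),\qquad\tilde\sigma'\leq\sigma'+\delta .
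\]
The core of the proof is the next statement.

\begin{proposition}\label{prop:step}
Suppose that $(\sigma,U)\in\mathcal S\times\mathcal D$ reaches $B>0$ in $K_T$. Let $B'>0$, $\delta>0$ and $m\in\mathbb N$. There are a $\delta$-modification $\tilde\sigma$ of $\sigma$ above $B$, and $\tilde U\in\mathcal D$ with $\|\tilde U-U\|_{C^m}<\delta$, such that $(\tilde\sigma,\tilde U)$ reaches $B'$ in $K_T$.
\end{proposition}

The modifications are downward steps. Given a level $a>0$ and a width $h\in(0,\frac12)$, let $\theta^h$ be the odd function such that
\[
\theta^h(s)=\chi_0\Big(\frac{s-a}{h}\Big)\big(1-\chi_0(s-a-1)\big)\qquad(s\geq0).
\]
It vanishes on $[-a,a]$, equals $1$ on $[a+h,a+1]$, and is nondecreasing on $[-a,a+1]$. Its derivative is bounded from below independently of $h$. Set
\[
\sigma^h=\sigma-\eps\theta^h .
\]
If $\eps>0$ is small, then $\sigma^h$ is a $\delta$-modification of $\sigma$ above $a$ for all $h$ at once. Let $z^h,w^h,\alpha^h,\beta^h$ correspond to $(\sigma^h,U)$. We call the level $a$ \emph{explosive in $K_\tau$} if, for every sufficiently small $\eps>0$,
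\[
\sup_{0<h<1/2}\ \max_{K_\tau}|w^h|=\infty .
\]

By \eqref{eq:riemann}, the differences $X^h=\alpha^h-\alpha$ and $Y^h=\beta^h-\beta$ satisfy
\begin{equation}\label{eq:XY}
\begin{gathered}
\partial_\eta X^h=F_1(\xi,\eta,X^h,Y^h)+\frac{\sqrt r}{2}\eps\theta,\qquad
\partial_\xi Y^h=F_2(\xi,\eta,X^h,Y^h)+\frac{\sqrt r}{2}\eps\theta,\\
\theta=\theta^h(w^h),\qquad w^h=w+\frac{X^h+Y^h}{2\sqrt r},
\end{gathered}
\end{equation}
where
\[
F_1=-\frac{Y}{4r}-\frac{\sqrt r}{2}\Big[\sigma\Big(w+\frac{X+Y}{2\sqrt r}\Big)-\sigma(w)\Big],\qquad
F_2=F_1+\frac{X+Y}{4r}.
\]
Away from the axis, $F_1$ and $F_2$ are smooth, globally Lipschitz in $(X,Y)$, and zero for $X=Y=0$. In the next two proofs, constants may depend on $\sigma$, $U$ and $a$, but not on $\eps$ or $h$ unless we say so.

\begin{lemma}[Maximum off the axis]\label{lem:off}
Let $D=\{t\geq0,\ \xi\leq\xi_1,\ \eta\leq\eta_1\}$ with $0<\eta_1\leq\xi_1\leq1$. Suppose that $\max_D|w|$ is not attained on $\{t=0\}\cup\{r=0\}\cup\{\eta=\eta_1\}$. Then there are explosive levels in $K_{\xi_1}$ arbitrarily close to $\max_D|w|$.
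\end{lemma}

\begin{proof}
By Sard's theorem we can take $a$ slightly below $\max_D|w|$ such that $\pm a$ are regular values of $w$, and $|w|<a$ on the three parts of $D$ listed in the statement. Let $\xi_*$ be the least value of $\xi$ on $D\cap\{|w|=a\}$. Following vertical segments down to $t=0$, we see that $|w|\leq a$ on $D\cap\{\xi\leq\xi_*\}$. Hence $\xi_*<\xi_1$, and $z^h=z$ on this set by (F3).

Let $(\xi_*,\eta_*)$ be the first point of the ray $\xi=\xi_*$ at which $|w|=a$. Replacing $z$ by $-z$ if necessary, we assume that $w=a$ there. This point is an interior maximum of $w$ along the ray, so $\partial_\eta w=0$ there. Since $a$ is a regular value, $\kappa=\partial_\xi w(\xi_*,\eta_*)>0$. For some $d>0$, the strip
\[
S=\{t\geq0,\ \xi_*\leq\xi\leq\xi_*+d,\ \eta\leq\eta_*+d\}
\]
lies in $D\cap\{r\geq d\}$, and $-a+d\leq w\leq a+\frac12$ on $S$.

The functions $X^h$ and $Y^h$ vanish for $t=0$ and for $\xi=\xi_*$. By \eqref{eq:XY} and Gronwall's lemma, $|X^h|+|Y^h|\leq C\eps$ on $S$. For small $\eps$ we thus have $-a<w^h<a+1$, and so $\theta\geq0$, on $S$. On the ray $\xi=\xi_*+s$, with $0<s<d$, the second equation of \eqref{eq:XY} gives $|Y^h|\leq C\eps s$. Along this ray the first equation therefore reads
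\[
\partial_\eta X^h=bX^h+\frac{\sqrt r}{2}\eps\theta+O(\eps s),\qquad|b|\leq C .
\]
As $\theta\geq0$, we get for $0\leq y\leq d$
\begin{equation}\label{eq:gain}
X^h(\xi_*+s,\eta_*+y)\geq c\eps\int_0^y\theta(\xi_*+s,\eta_*+y')\,dy'-C\eps s .
\end{equation}
Also $w(\xi_*+s,\eta_*+y)\geq a+\kappa s-C(s^2+y^2)$. For small $\eps$ and $s$ it follows that
\[
w^h(\xi_*+s,\eta_*+y)\geq a+\frac{\kappa s}{2}-C_1y^2+c_1\eps\int_0^y\theta\,dy' .
\]

Take $h=\kappa s/4$ and $y_1=c_1\eps/C_1$. A continuity argument shows that $w^h\geq a+\kappa s/2$, and hence $\theta=1$, for all $y\in[0,y_1]$. By \eqref{eq:gain},
\[
X^h(\xi_*+s,\eta_*+y_1)\geq c\eps y_1-C\eps s,\qquad\text{whereas}\qquad X^h(\xi_*,\eta_*+y_1)=0 .
\]
Letting $s\to0$ with $\eps$ fixed, we see that the family $\alpha^h=\alpha+X^h$ is not equicontinuous in $\xi$. By Theorem~\ref{thm:equi}, $w^h$ is not uniformly bounded in $K_{\xi_1}$.
\end{proof}

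When the maximum lies on the axis, the ray that grazes the level set is the last one to touch it, not the first. The solution has then already been perturbed, and we argue by compactness.

\begin{lemma}[Maximum on the axis]\label{lem:on}
Let $0<t_0<\tau\leq1$. Suppose that
\[
w(t_0,0)=A>0,\qquad w_t(t_0,0)=0,\qquad w_{rr}(t_0,0)<0,
\]
and that $|w|<A$ at all other points of $K_{t_0}$. Then there are explosive levels in $K_\tau$ arbitrarily close to $A$.
\end{lemma}

\begin{proof}
Since $w$ is radial and $\Box w+\sigma'(w)w_t=0$, there is $\kappa>0$ such that
\[
w=A-\kappa\big(2(t-t_0)^2+r^2\big)+O(|t-t_0|^3+r^3).
\]
Take $a=A-6\kappa\rho^2$ with $\rho$ small. We replace $z(t,x)$ by $\rho^{-1}z(t_0+\rho t,\rho x)$ and keep the same notation. This leaves velocities unchanged and multiplies $\sigma$ and $\eps$ by $\rho$. As $\rho\to0$, the function $(A-w)/(\kappa\rho^2)$ converges in $C^2_{\rm loc}$ to
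\[
Q=2t^2+r^2=\tfrac14(3\xi^2+2\xi\eta+3\eta^2).
\]
Because $|w|<A$ on the rest of $K_{t_0}$, the set $E=\{\xi\leq4,\ |w|\geq a\}$ is a small deformation of the ellipse $\{Q\leq6\}$. On that ellipse $\eta\geq-3$, and $\xi$ has its maximum $3$ at $\eta=-1$.

In the coordinates $(\xi,\eta)$, put $\mathcal R=[0,4]\times[-4,-\frac12]$ and $J=[-\frac32,-\frac12]$. Note that $r\geq\frac14$ on $\mathcal R$. We fix $\rho$ so small that the following properties, which are read off from $Q$, hold.
\begin{itemize}
\item[(a)] The set $G=E\cap\{\xi\leq0\}$ equals $\{\xi\leq0,\ t\geq\phi(x)\}$ for a smooth radial $\phi$ with $|\nabla\phi|\leq\frac34$. In $G$ we have $w\geq a+c(t-\phi(x))$. Moreover $t>\phi(x)$ on $\{0\}\times J$.
\item[(b)] The set $E$ does not meet $\{\eta\leq-4\}$, and $a/2\leq w\leq a+\frac12$ on $G\cup\mathcal R$.
\item[(c)] $\partial_\xi w\leq-c_0<0$ on $[2,4]\times[-4,-\frac12]$.
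\item[(d)] $w>a$ on $[0,2]\times J$ and $w<a$ on $\{4\}\times J$. On the ray $\xi=2.99$, we have $w>a$ at $\eta=-1$ and $w<a$ at both ends of $J$.
\end{itemize}
Fix a small $\eps$. We assume that $w^h$ is bounded in the original cone $K_\tau$ uniformly in $h$, and seek a contradiction.

\medskip
\noindent\textbf{First step: convergence in the cone $\xi\leq0$.}
By (F3), $z^h=z$ in this cone below the spacelike surface $t=\phi(x)$. Let $z^*$ solve $\Box z^*+\sigma(z^*_t)=\eps$ in $G$, with the Cauchy data of $z$ on that surface. Then $z^*$ is smooth in $G$, and $z^*-z=O(\eps)$ in $C^3(G)$. Write $s=t-\phi(x)$. Since $z_t^*=w$ for $s=0$, properties (a) and (b) give, for small $\eps$,
\begin{equation}\label{eq:wstar}
a+cs\leq z_t^*\leq a+\tfrac34\qquad\text{in }G.
\end{equation}

The difference $v=z^h-z^*$ has zero Cauchy data on $s=0$ and satisfies
\[
|\Box v|\leq C|v_t|+\eps\,|\theta^h(w^h)-1| .
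\]
We always have $|\theta^h-1|\leq2$. If $s\geq C_2h$ with $C_2$ large, then \eqref{eq:wstar} shows that $\theta^h(w^h)=1$ unless $|v_t|\geq cs$. Thus
\[
|\Box v|\leq C(|v_t|+1)\quad\text{for }s\leq C_2h,\qquad
|\Box v|\leq C\Big(1+\frac{\eps}{s}\Big)|v_t|\quad\text{for }s\geq C_2h .
\]

The surfaces $s=\text{const}$ are uniformly spacelike. Let $e(s)$ be the energy of $v$ on such a surface inside $G$, plus the energy flux of $v$ through the part of $\xi=0$ below it. The energy identity gives $e(C_2h)\leq Ch^2$, and $e'\leq C(1+\eps/s)e$ afterwards. As in Nagumo's uniqueness criterion \cite{Nagumo}, the singular coefficient is harmless when $\eps$ is small:
\[
e(s)\leq Ch^{2-C\eps}\longrightarrow0\qquad(h\to0).
\]
The flux is a constant multiple of $\int r(v_t-v_r)^2\,d\eta$. Therefore
\begin{equation}\label{eq:Y0}
Y^h(0,\cdot)\to Y_0\ \text{ in }L^2(-4,-\tfrac12),\qquad|Y_0|\leq C\eps,\qquad Y_0\in C^1(J),
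\end{equation}
where $Y_0=\sqrt r\,(\partial_t-\partial_r)(z^*-z)$ in $G$ and $Y_0=0$ outside $G$.

\medskip
\noindent\textbf{Second step: compactness and a one-sided bound in $\mathcal R$.}
By (b) and (F3), $X^h=0$ on $\eta=-4$. Gronwall's lemma in $\xi$ gives
\[
|Y^h(\xi,\eta)|\leq C\Big(|Y^h(0,\eta)|+\eps+\sup_{\xi'}|X^h(\xi',\eta)|\Big).
\]
Gronwall's lemma in $\eta$, together with \eqref{eq:Y0}, then gives $|X^h|\leq C\eps$ on $\mathcal R$ for small $h$.

Call $\eta$ \emph{good} if $|Y^h(0,\eta)-Y_0(\eta)|\leq\eps$. The measure of the remaining set tends to $0$ with $h$. For good $\eta$ and all $\xi\in[0,4]$ we have
\begin{equation}\label{eq:good}
|Y^h|+|\partial_\xi Y^h|\leq C\eps,\qquad 0<w^h<a+1 .
\end{equation}

By our assumption and Theorem~\ref{thm:equi}, the functions $X^h$ are equicontinuous in $\xi$, and $Y^h$ and $\partial_\eta X^h$ are bounded uniformly in $h$ (these bounds may depend on $\eps$). Along a sequence $h\to0$, therefore, $X^h$ converges uniformly on $\mathcal R$ to a function $X$ that is Lipschitz in $\eta$, and $Y^h(0,\eta)\to Y_0(\eta)$ for almost every $\eta$. We claim that
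\begin{equation}\label{eq:onesided}
X(\xi_2,\eta)-X(\xi_1,\eta)\leq C\eps(\xi_2-\xi_1)\qquad(2\leq\xi_1<\xi_2\leq4).
\end{equation}

Put $\ell=\xi_2-\xi_1$ and $f(\eta)=X^h(\xi_2,\eta)-X^h(\xi_1,\eta)$, so that $f(-4)=0$. Suppose that $\eta$ is good and $0\leq f(\eta)\leq c_0\ell/2$. By (c) and \eqref{eq:good},
\[
w^h(\xi_2,\eta)-w^h(\xi_1,\eta)\leq-c_0\ell+f(\eta)+C\eps\ell\leq0 .
\]
Since $\theta^h$ is nondecreasing on $[0,a+1]$, we get $\theta(\xi_2,\eta)\leq\theta(\xi_1,\eta)$. Then \eqref{eq:XY} yields $f'\leq C(f+\eps\ell)$. On the set of $\eta$ that are not good, $f'$ is bounded uniformly in $h$. Gronwall's lemma now gives $f\leq C\eps\ell+o(1)$ up to the first $\eta$ at which $f=c_0\ell/2$. For small $\eps$ and $h$ there is no such $\eta$, and \eqref{eq:onesided} follows.

\medskip
\noindent\textbf{Third step: the limit equation.}
For $\eta\in J$, let $Y^\sharp(\cdot,\eta)$ solve the second equation of \eqref{eq:XY} with the step always switched on:
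\begin{equation}\label{eq:sharp}
\partial_\xi Y^\sharp=F_2(\xi,\eta,X,Y^\sharp)+\frac{\sqrt r}{2}\eps,\qquad Y^\sharp(0,\eta)=Y_0(\eta).
\end{equation}
Set
\[
W=w+\frac{X+Y^\sharp}{2\sqrt r}\qquad\text{on }[0,4]\times J .
\]
Then $W$ is continuous, $|W-w|\leq C\eps$ and $|\partial_\xi Y^\sharp|\leq C\eps$. By (c) and \eqref{eq:onesided}, $W$ decreases in $\xi$ on $[2,4]$ at rate at least $c_0/2$. By (d), there is a continuous function $\Xi:J\to(2,4)$ such that $W>a$ for $\xi<\Xi(\eta)$ and $W<a$ for $\xi>\Xi(\eta)$. Again by (d), $\Xi$ attains its maximum $\xi_*$ at an interior point $\eta_*$ of $J$.

Fix $\eta\in J$ such that $Y^h(0,\eta)\to Y_0(\eta)$, and let $\delta>0$. On $[0,\Xi(\eta)-\delta]$ the function $W-a$ has a positive lower bound. As long as $\theta=1$, the equations for $Y^h$ and $Y^\sharp$ differ only through $X^h-X$ and the initial values. A continuity argument shows that, on this interval, $\theta=1$ for small $h$ and $Y^h\to Y^\sharp$ uniformly. For $\xi>\Xi(\eta)$, the bounds on $\partial_\xi Y^h$ and $\partial_\xi Y^\sharp$ then give
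\[
w^h\leq a-\frac{c_0}{2}(\xi-\Xi(\eta))+C\eps(\xi-\Xi(\eta)+\delta)+o(1).
\]
Since $\delta$ is arbitrary, $\theta=0$ at such a point for small $h$.

We have shown that $\theta\to\one_{\{W>a\}}$ almost everywhere in $[0,4]\times J$. Hence $Y^h$ converges almost everywhere to the solution $Y$ of
\[
\partial_\xi Y=F_2(\xi,\eta,X,Y)+\frac{\sqrt r}{2}\eps\one_{\{\xi<\Xi(\eta)\}},\qquad Y(0,\cdot)=Y_0,
\]
which is continuous because $\Xi$ is. By dominated convergence,
\begin{equation}\label{eq:limitX}
\partial_\eta X=F_1(\xi,\eta,X,Y)+\frac{\sqrt r}{2}\eps\one_{\{\xi<\Xi(\eta)\}}\qquad\text{a.e.}
\end{equation}

The function $Y^\sharp$ is Lipschitz in $\eta$. Differentiate \eqref{eq:sharp} in $\eta$, insert \eqref{eq:limitX}, and solve the resulting linear equation in $\xi$. As $Y_0\in C^1(J)$, we find that $\partial_\eta Y^\sharp$ is the sum of a continuous function and of
\[
\int_0^{\min(\xi,\Xi(\eta))}k(\xi,\xi',\eta)\,d\xi'
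\]
with $k$ continuous. So $\partial_\eta Y^\sharp$ is continuous. Combining this with \eqref{eq:limitX}, we obtain a continuous function $g$ such that
\begin{equation}\label{eq:W}
\partial_\eta W=g+\frac\eps4\one_{\{W>a\}}\qquad\text{a.e. in }[0,4]\times J .
\end{equation}

\medskip
\noindent\textbf{Fourth step: the contradiction.}
For $\xi>\xi_*$ we have $W<a$, so $\partial_\eta W=g$. Since $W$ and $g$ are continuous, this also holds on the ray $\xi=\xi_*$. On that ray $W\leq a$, with equality at $\eta_*$. Hence $g(\xi_*,\eta_*)=0$.

Choose $d>0$ such that $g>-\eps/8$ on the square of half-side $d$ centered at $(\xi_*,\eta_*)$. For $\xi\in(\xi_*-d,\xi_*)$ we have $W(\xi,\eta_*)>a$. By \eqref{eq:W}, for almost every such $\xi$, the function $W(\xi,\cdot)$ stays above $a$ on $[\eta_*,\eta_*+d]$ and increases there at rate at least $\eps/8$. Letting $\xi\uparrow\xi_*$ gives
\[
W(\xi_*,\eta_*+d)\geq a+\frac{\eps d}{8},
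\]
which contradicts $W(\xi_*,\cdot)\leq a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
By \eqref{eq:reach} and Lemma~\ref{lem:axisbound}, there is $\tau<T$ such that
\[
A:=\max_{K_\tau}|w|>\max\big(B,1,|w(\tau,0)|\big).
\]
It is enough to find $\tilde U$ close to $U$ for which $(\sigma,\tilde U)$ has an explosive level $a>B$ in $K_\tau$. Indeed, we can then fix $\eps$ small, choose $h$ with $\max_{K_\tau}|w^h|>\max(B',\Lambda(T-\tau))$, and take $\tilde\sigma=\sigma^h$.

If $A$ is not attained on the axis, apply Lemma~\ref{lem:off} with $\xi_1=\eta_1=\tau$ and $\tilde U=U$.

Otherwise, let $t_0\in(0,\tau)$ be the first time at which $|w(t_0,0)|=A$. We may assume that $w(t_0,0)=A$. At this point $w_t=0$ and $w_{rr}\leq0$. Let $\zeta$ be a smooth radial function, supported in the unit disc and equal to $1$ near $0$. For small $\mu>0$, let $\tilde z$ be the solution with damping $\sigma$ whose Cauchy data at time $t_0$ are
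\[
\big(z(t_0,\cdot),\ w(t_0,\cdot)-\mu|x|^2\zeta\big).
\]
Denote by $\tilde w$ its velocity and by $\tilde U$ its data at time $0$. By (F1), $\tilde U\in\mathcal D$, $\tilde U-U=O(\mu)$ in $C^m$, and $\tilde w-w=O(\mu)$ in $C^3(K_1)$. At $(t_0,0)$ the equation gives
\[
\tilde w=A,\qquad\tilde w_t=0,\qquad\tilde w_{rr}\leq-2\mu,\qquad\partial_t^2(\tilde w-w)=-4\mu .
\]
So $(t_0,0)$ is a nondegenerate local maximum of $\tilde w$. Moreover $\tilde w(t,0)\leq w(t,0)-\mu(t-t_0)^2$ in a neighborhood of $t_0$ that does not depend on $\mu$. For small $\mu$ it follows that $|\tilde w(t,0)|<A$ for $0\leq t<t_0$.

If $|\tilde w|<A$ on all of $K_{t_0}$ except the vertex, Lemma~\ref{lem:on} applies. If not, there is a point $P\in K_{t_0}$ off the axis with $|\tilde w(P)|\geq A$. Choose $\eta_1<t_0$ so close to $t_0$ that $\eta_1>\max(0,\eta(P))$ and $|\tilde w|<A$ on $K_{t_0}\cap\{\eta=\eta_1\}$. Then Lemma~\ref{lem:off} applies with $\xi_1=t_0$. In every case the level can be taken larger than $B$.
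\end{proof}

We can now construct the damping.

\begin{proof}[Proof of Theorem \ref{thm:blowup}]
\textbf{First step: starting data.}
Let $\sigma\in\mathcal S$, $T\in(0,1)$ and $B>0$. We claim that $(\sigma,U)$ reaches $B$ in $K_T$ for some $U\in\mathcal D$ with $|\nabla z_0|,|z_1|<T$. For small $h$, take
\[
z_0=0,\qquad z_1=\frac T2\,\chi_0\Big(\frac{T/4-r}{h}\Big).
\]
Suppose that the velocities were bounded in $K_{T/2}$ uniformly in $h$. On the outgoing ray $\eta=h-T/4$ we have $\alpha=\frac T2\sqrt{T/4-h}$ at $\xi=T/4-h$. At $\xi=T/4$ we have $\alpha=O(h)$, because $\alpha$ vanishes at the foot of that incoming ray and $\partial_\eta\alpha$ is bounded. This contradicts Theorem~\ref{thm:equi}, and the claim follows.

\medskip
\noindent\textbf{Second step: iteration.}
Set $T_j=2^{-j}$, $B_k=R+k$ and $\sigma_1=\sigma_0$. We construct $\sigma_k\in\mathcal S$, data $U_{j,k}\in\mathcal D$ for $1\leq j\leq k$, and numbers $\delta_k>0$, such that:
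\begin{itemize}
\item[(i)] $(\sigma_k,U_{j,k})$ reaches $B_k$ in $K_{T_j}$, and $U_{j,k}$ satisfies $|\nabla z_0|,|z_1|<T_j$;
\item[(ii)] for all data in $\mathcal D$ within $2\delta_k$ of $U_{j,k}$ in $C^1$, the solution with damping $\sigma_k$ has $\max_{K_{T_j}}|w|>B_k$;
\item[(iii)] $\sigma_{k+1}$ is obtained from $\sigma_k$ by finitely many modifications above $B_k$;
\item[(iv)] $\|U_{j,k+1}-U_{j,k}\|_{C^k}\leq\delta_k$ and $\delta_{k+1}\leq\delta_k/2$.
\end{itemize}

The first step provides $U_{1,1}$. Once (i) holds at stage $k$, (F2) provides $\delta_k$ satisfying (ii). To pass to stage $k+1$, apply Proposition~\ref{prop:step} with $B=B_k$ and $B'=B_{k+1}$ to $j=1,\dots,k$ in turn. Each time, take $\delta$ so small that (iv) and the bounds on the data hold, and that the other $k-1$ data still reach the level they have reached so far. We also require that the $n$-th modification of the whole construction has $\delta\leq2^{-n}\gamma$. Finally, take $U_{k+1,k+1}$ from the first step.

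By (iii), the $\sigma_k$ converge to a $C^\infty$ function $\sigma$ that equals $\sigma_k$ on $[-B_k,B_k]$. It satisfies \eqref{eq:close}, so it is a damping function. By (iv), $U_{j,k}$ converges in every $C^m$ to some $U_j=(z_0^j,z_1^j)\in\mathcal D$, with $|\nabla z_0^j|,|z_1^j|\leq T_j$. By (ii),
\begin{equation}\label{eq:final}
\text{for all }k\geq j,\text{ the solution for }(\sigma_k,U_j)\text{ satisfies }\max_{K_{T_j}}|w|>B_k .
\end{equation}

\medskip
\noindent\textbf{Third step: back to $\Omega$.}
We may assume that $0\in\Omega$. We regard $U_j$ as a function on $\R^N$ that depends only on $(x_1,x_2)$. Take $j$ so large that $T_j<T$ and $\{|x|\leq3T_j\}\subset\Omega$.

Suppose that data on $\Omega$ agree with $U_j$ for $|x|\leq T_j$, up to a constant added to $z_0^j$. Then they have no bounded solution on $[0,T_j]$. Indeed, such a solution would satisfy $|z_t|\leq B_k$ for some $k\geq j$, so it would solve the equation with the Lipschitz damping $\sigma_k$. By the local energy estimate, its velocity would coincide in the cone $\{|x|\leq T_j-t\}$ with that of the planar solution for $(\sigma_k,U_j)$. This contradicts \eqref{eq:final}.

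Let $\zeta_j(x)=1-\chi_0(|x|/T_j-1)$. Given $(y_0,y_1)\in C_c^\infty(\Omega)^2$, the data
\[
(1-\zeta_j)(y_0,y_1)+\zeta_j\big(y_0(0)+z_0^j-z_0^j(0),\ z_1^j\big)
\]
are of the kind just considered. Their difference with $(y_0,y_1)$ is bounded in $H_\infty(\Omega)$ and supported in $\{|x|\leq2T_j\}$. It therefore tends to $0$ in $H_p(\Omega)$ for every finite $p$, which proves item 2.

For $(y_0,y_1)=0$, these data have $H_\infty$ norm $O(T_j)$. Consider their maximal smooth solution in $\R^N$, with lifespan $T^*$. Up to time $T_j$ it is supported in $\Omega$, so $T^*\leq T_j$. By Moser's estimates a smooth solution can be continued as long as its velocity stays bounded. This proves item 1.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nonunique}}

Both solutions are essentially explicit. We build a solution whose velocity takes only integer values near one point of space-time, and tends to infinity at that point. The damping is then at our disposal between the integers. We use this freedom to allow a second solution in the forward light cone of the point.

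\begin{proof}
We assume that $0\in\Omega$ and work on a time interval starting at $-d$, with the singular point at $(0,0)$. A shift of time gives the statement.

Take data at $t=0$ in $C_c^\infty(\Omega)^2$ that equal $(|x|^2/(2N),\,2)$ near $0$. For small $d\in(0,1)$, they give a smooth solution $z^b$ on $[-d,d]$ with damping $\sigma_0$, compactly supported in $\Omega$. Since $\sigma_0(2)=1$, we may assume that
\[
z^b=2t+\frac{|x|^2}{2N}\qquad\text{for }|t|\leq d,\ |x|\leq10d .
\]

\medskip
\noindent\textbf{First step: slabs that overlap heavily only at the origin.}
Let $\Gamma(\lambda)=(\lambda,\lambda^2,\dots,\lambda^{N-1})$ and
\[
\omega(\lambda)=\frac{(2\Gamma(\lambda),\,1-|\Gamma(\lambda)|^2)}{1+|\Gamma(\lambda)|^2}\in\mathbb S^{N-1}.
\]
For $k\geq1$ put $\omega_k=\omega(2^{-k})$ and $\ell_k=\ell_02^{-k^2}$, with $\ell_0\in(0,d)$ to be chosen. Define
\[
S_k=\{(t,x):0<t-\omega_k\cdot x<\ell_k\},\qquad\nu=\sum_{k\geq1}\one_{S_k}.
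\]
We claim that $\nu$ is bounded on $\{|(t,x)|\geq\delta\}$ for every $\delta>0$.

Write $x=(x',x_N)$. The function
\[
P(\lambda)=(1+|\Gamma|^2)\big(t-\omega(\lambda)\cdot x\big)=(t-x_N)-2x'\cdot\Gamma+(t+x_N)|\Gamma|^2
\]
is a polynomial of degree at most $m=2N-2$. Since $m>N-1$, the linear map $(t,x)\mapsto P$ is injective. So the coefficients of $P$ have norm at least $c\delta$. Factoring $P$ over its complex roots $\lambda_i$, we get
\[
|P(\lambda)|\geq c\delta\prod_i\min(1,|\lambda-\lambda_i|)\qquad\text{for }|\lambda|\leq1 .
\]
The discs with center $2^{-k}$ and radius $2^{-k-2}$ are disjoint, so at most $m$ of them contain a root. For every other $k$,
\[
|t-\omega_k\cdot x|\geq c\delta\,2^{-m(k+2)},
\]
and this exceeds $\ell_k$ once $k$ is large in terms of $\delta$. The claim follows.

\medskip
\noindent\textbf{Second step: the first solution.}
Let $\Psi_k$ be the Lipschitz function supported in $[0,5d]$ with
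\[
\Psi_k'=\one_{(0,\ell_k)}-\frac{\ell_k}{d}\one_{(4d,5d)} .
\]
It satisfies $0\leq\Psi_k\leq\ell_k$. Let $\chi$ be a smooth radial function on $\R^{N-1}$ with values in $[0,1]$, equal to $1$ on the ball of radius $4d$ and supported in the ball of radius $5d$. Denote by $x_k^\perp$ the component of $x$ orthogonal to $\omega_k$. We define a free wave
\[
y_k=\chi(x_k^\perp)\Psi_k(t-\omega_k\cdot x)+v_k,
\]
where $v_k$ has zero Cauchy data at $t=-d$ and solves $\Box v_k=(\Delta\chi)(x_k^\perp)\Psi_k(t-\omega_k\cdot x)$. By finite speed of propagation, for $|t|\leq d$ the wave $y_k$ is supported in $\{|x|\leq10d\}$, and $v_k$ vanishes in
\[
Z=\{|t|\leq d,\ |x|\leq2d\}.
\]

We also have $|\partial_tv_k|\leq C\ell_k$ for $|t|\leq d$. To see this, take the Fourier transform in $x_k^\perp$, with dual variable $\zeta$. We obtain a one-dimensional Klein--Gordon equation with mass $|\zeta|$ and a source bounded by $\ell_k|\widehat{\Delta\chi}(\zeta)|$. Its fundamental solution is $\frac12$ times a Bessel function $J_0$ inside the light cone, so it is bounded by $\frac12$. Hence $|\hat v_k|\leq C\ell_k|\widehat{\Delta\chi}|$. Moving the mass term to the right-hand side, d'Alembert's formula gives
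\[
|\partial_t\hat v_k|\leq C\ell_k(1+|\zeta|^2)|\widehat{\Delta\chi}|,
\]
which is integrable in $\zeta$.

The energy norm of $y_k$ is $O(\sqrt{\ell_k})$. So $y=\sum_ky_k$ is a finite-energy free wave. For small $\ell_0$,
\[
\Big|y_t-\sum_k\chi(x_k^\perp)\one_{S_k}\Big|\leq1,\qquad\text{and}\qquad y_t=\nu\ \text{ in }Z .
\]

Put $z^-=z^b+y$. On the support of $y$ we have $z_t^b=2$ and $z_t^-\geq1$. Thus $\sigma_0(z_t^-)=\sigma_0(z_t^b)$ everywhere, and $z^-$ is a finite-energy solution with damping $\sigma_0$. By the first step, its data at $t=-d$ belong to $H_\infty(\Omega)$, and its velocity is bounded for $-d\leq t\leq-\delta$, for every $\delta>0$. For the same reason there is an integer $n_0\geq\max(R,2)$ such that
\begin{equation}\label{eq:integers}
|z_t^-|\leq n_0\ \text{ outside }Z,\qquad z_t^-=2+\nu\in\mathbb N\ \text{ a.e. in }Z .
\end{equation}

\medskip
\noindent\textbf{Third step: the damping and the second solution.}
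Choose a smooth odd function $\sigma$ that equals $\sigma_0$ on $[0,n_0]$, takes values in $[1-\gamma,1]$ on $[n_0,\infty)$, and satisfies, for every integer $n\geq n_0$,
\[
\sigma(n)=1,\qquad\sigma=1-\gamma\ \text{ on }\Big[n+\frac{\gamma\ell_n}{2N+2},\ n+\frac12\Big].
\]
It is a damping function with $|\sigma-\sigma_0|\leq\gamma$. By \eqref{eq:integers}, $\sigma(z_t^-)=\sigma_0(z_t^-)$ almost everywhere. So $z^-$ is also a solution with damping $\sigma$.

Let $t_1=\ell_{n_0}/2$ and $\mathcal C=\{|x|<t\leq t_1\}\subset Z$. Define
\[
v=\frac{\gamma(t^2-|x|^2)}{2N+2}\,\one_{\mathcal C},\qquad z^+=z^-+v\qquad(-d\leq t\leq t_1).
\]
The function $v$ has finite energy, and it vanishes on the lateral boundary of $\mathcal C$, which is characteristic. Therefore $\Box v=\gamma\one_{\mathcal C}$ in the sense of distributions.

In $\mathcal C$ we have $0<t-\omega_k\cdot x<2t$. So a point of $\mathcal C$ belongs to $S_k$ whenever $\ell_k\geq2t$. Let $n=2+\nu$ be the value of $z_t^-$ at such a point. Then $n\geq n_0$, because $\ell_{n_0}\geq2t$. Also $\ell_n<2t$, since otherwise $\nu\geq n$. It follows that
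\[
z_t^+=n+\frac{\gamma t}{N+1}\in\Big[n+\frac{\gamma\ell_n}{2N+2},\ n+\frac12\Big].
\]
Hence, in $\mathcal C$,
\[
\Box z^+=-1+\gamma=-\sigma(z_t^+).
\]
Outside $\mathcal C$ we have $z^+=z^-$. So $z^+$ is a second finite-energy solution. It agrees with $z^-$ for $t\leq0$ and differs from it at every $t\in(0,t_1]$.
\end{proof}

\begin{remark}
For $N=1$ the same proof works with $y_k=\Psi_k(t-x)$. The function $\nu$ is then unbounded along a whole ray, but the velocity is an integer wherever $\nu\neq0$, and the data belong to $H_p$ for every finite $p$. So $H_\infty$ cannot be replaced by $H_p$ in the uniqueness theorem of \cite{MCP}, even for smooth bounded dampings. In particular, the uniqueness assertion in item 2 of Theorem 1 in the July 2019 preprint of \cite{CMP} needs a further assumption, such as global Lipschitz continuity.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

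The sign condition on the damping, which gives well-posedness in dimension one, does not give it in any higher dimension. A smooth error on a saturation, arbitrarily small in the uniform norm, can make smooth solutions blow up. Another such error can destroy uniqueness for Lipschitz data in the energy space.

Several questions remain. We do not know whether uniqueness of finite-energy solutions can fail for smooth data, or whether such solutions can fail to exist. Our construction gives no useful bound on the growth of $-\sigma'$, and it would be interesting to find the slowest growth that allows blow-up. Finally, the proof relies on downward steps, so it says nothing about the regularity of nonradial solutions for monotone dampings in dimension three.

\appendix
\section{An equicontinuity result for radial solutions}\label{sec:appendix}

This appendix shows that a steep incoming front is incompatible with a bounded velocity. The idea of following a singularity along the incoming cone to its focus is classical; see \cite{JMR}. What matters here is that the estimate uses no lower bound on $\sigma'$. The notation is that of Section~\ref{sec:proof}.

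\begin{theorem}\label{thm:equi}
Let $L,M,r_0,\mu>0$. There are $C_0,\delta>0$ with the following property. Let $\sigma\in C^1(\R)$ satisfy $|\sigma(s)|\leq L|s|$ and $\sigma'\leq L$. Let $\tau\leq1$, and let $z$ be a smooth radial solution of $\Box z+\sigma(z_t)=0$ in $K_\tau\subset\R^{1+2}$, with $|\nabla z(0,\cdot)|\leq M$ and $|z_t|\leq M$ in $K_\tau$. Then $|\alpha|+|\beta|\leq C_0$ on $K_\tau\cap\{r\geq r_0\}$, and
\[
|\alpha(\xi_1,\eta_0)-\alpha(\xi_2,\eta_0)|\leq\mu
\]
whenever both points lie in that set and $|\xi_1-\xi_2|\leq\delta$.
\end{theorem}

\begin{proof}
From \eqref{eq:riemann} we get $\partial_\eta(\sqrt r\,\alpha)=-\frac12(w+r\sigma(w))$. Integrating from $t=0$ shows that $\sqrt r\,\alpha$ is bounded in terms of $L$ and $M$. Since $\beta=2\sqrt r\,w-\alpha$, the first assertion follows. By \eqref{eq:riemann}, $\partial_\xi\beta$ is then also bounded away from the axis.

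Put $\mu_1=\mu e^{-L}/2$, and choose $\rho<r_0$ such that $\mu_1/(2\sqrt\rho)>2M+1$. Let $\delta<\rho$. From now on, constants depend only on $L$, $M$ and $\rho$. Set
\[
f(\eta)=\alpha(\xi_1,\eta)-\alpha(\xi_2,\eta),
\]
and suppose that $f(\eta_0)>\mu$; the other sign is handled by exchanging the two rays. Denote by indices $1$ and $2$ the values on the two rays at the same $\eta$. We follow the rays from $\eta_0$ until $r_1=\rho$, over an interval of length at most $2$. Throughout, $|\beta_1-\beta_2|+|r_1-r_2|\leq C\delta$. By \eqref{eq:riemann},
\[
w_1-w_2=\frac{f}{2\sqrt{r_1}}+O(\delta),\qquad
f'=-\frac{\sqrt{r_1}}{2}\big(\sigma(w_1)-\sigma(w_2)\big)+O(\delta).
\]

Let $\delta$ be small. As long as $f\geq\mu_1$, we have $w_1>w_2$. The upper bound on $\sigma'$ then gives $f'\geq-\frac L4f-C\delta$, and hence
\[
f\geq\mu e^{-L/2}-2C\delta>\mu_1 .
\]
So $f\geq\mu_1$ on the whole interval. At its end,
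\[
w_1-w_2\geq\frac{\mu_1}{2\sqrt\rho}-C\delta>2M,
\]
which contradicts $|w|\leq M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBCK} M. di Bernardo, C. J. Budd, A. R. Champneys and P. Kowalczyk, \emph{Piecewise-smooth Dynamical Systems: Theory and Applications}, Springer, 2008.

\bibitem{CIP} M. Cadiot, A. D. Ionescu and S. Palasek, Finite-time blow-up for the real-valued defocusing energy-supercritical NLW, arXiv:2610.06678 (2026).

\bibitem{CMP} Y. Chitour, S. Marx and C. Prieur, $L^p$-asymptotic stability analysis of a 1D wave equation with a nonlinear damping, \emph{J. Differential Equations} 269 (2020); preprint arXiv:1907.11712.

\bibitem{Feireisl} E. Feireisl, Strong decay for wave equations with nonlinear nonmonotone damping, \emph{Nonlinear Anal.} 21 (1993), 49--63.

\bibitem{Haraux} A. Haraux, $L^p$ estimates of solutions to some non-linear wave equations in one space dimension, \emph{Int. J. Math. Model. Numer. Optim.} 1 (2009), 146--154.

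\bibitem{JMR} J.-L. Joly, G. M\'etivier and J. Rauch, Nonlinear hyperbolic smoothing at a focal point, \emph{Michigan Math. J.} 47 (2000), 295--312.

\bibitem{LS} J.-L. Lions and W. A. Strauss, Some non-linear evolution equations, \emph{Bull. Soc. Math. France} 93 (1965), 43--96.

\bibitem{Littman} W. Littman, The wave operator and $L_p$ norms, \emph{J. Math. Mech.} 12 (1963), 55--68.

\bibitem{MV} P. Martinez and J. Vancostenoble, Exponential stability for the wave equation with weak nonmonotone damping, \emph{Portugal. Math.} 57 (2000), 285--310.

\bibitem{MCP} S. Marx, Y. Chitour and C. Prieur, Stability analysis of a 1D wave equation with a nonmonotone distributed damping, arXiv:1902.02050 (2019).

\bibitem{Nagumo} M. Nagumo, Eine hinreichende Bedingung f\"ur die Unit\"at der L\"osung von Differentialgleichungen erster Ordnung, \emph{Japan. J. Math.} 3 (1926), 107--112.

\bibitem{PV} M. Pierre and J. Vancostenoble, Strong decay for one-dimensional wave equations with nonmonotone boundary damping, \emph{Control Cybernet.} 29 (2000), no.~2.

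\bibitem{Slemrod} M. Slemrod, Weak asymptotic decay via a ``relaxed invariance principle'' for a wave equation with nonlinear, non-monotone damping, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 113 (1989), 87--97.

\bibitem{Tao} T. Tao, Finite time blowup for a supercritical defocusing nonlinear wave system, \emph{Anal. PDE} 9 (2016); arXiv:1602.08059.

\bibitem{WY} K. Wakasa and B. Yordanov, Global regularity for supercritical nonlinear dissipative wave equations in 3D, arXiv:1606.06886 (2016).

\end{thebibliography}

\end{document}
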